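# A finite algorithm based on tableau cuts for cardinality-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim, Tawarmalani and Richard showed how to cut off a basic solution that violates a cardinality constraint using only its simplex tableau, without binary variables or bounds. We prove that finitely many such cuts solve the problem. For rational instances whose LP relaxation is not unbounded, we give a two-phase primal cutting-plane algorithm that perturbs the objective and ends with an exact optimal solution or a proof of infeasibility. Each cut is read from a feasible tableau of an LP made of all the constraints of the problem and a selection of the earlier cuts. The number of cuts is at most exponential in a polynomial of the input size. Any number of cardinality and complementarity constraints is allowed. Optimality can be certified without perturbation if the optimal solution is unique and the objective strictly decreases along every recession direction that satisfies these constraints. Neither condition can be dropped. In particular, finitely many tableau cuts need not produce the convex hull.

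**Keywords** Complementarity/cardinality constraints · Tableau cuts · Facial disjunctive programs · Primal cutting-plane algorithms · Finite convergence

**Mathematics Subject Classification** 90C11 · 90C26 · 90C33

## 1 Introduction

A *cardinality-constrained linear program* (CCLP) is a linear program in which at most $K$ variables from a designated group may be nonzero. Such problems arise in portfolio selection [7], and are NP-hard even over a continuous knapsack polytope [10]. We study them in the form

$$\max\{c^\top z \mid z\in S\},\qquad S=\Big\{z\in P \;\Big|\; \min_{l\in L}z_l=0,\ \forall L\in\mathcal F\Big\},\tag{1}$$

where $P=\{z\in\mathbb R^n_+\mid Az=b\}$ and $\mathcal F$ is a nonempty family of nonempty subsets of $\{1,\dots,n\}$. A cardinality constraint contributes to $\mathcal F$ all $(K+1)$-element subsets of its group, and a complementarity constraint contributes a pair. The polyhedron $P$ may be unbounded.

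Kim, Tawarmalani and Richard [18] proposed to attack CCLPs with cuts read from simplex tableaux. For a basic solution that is positive on some $L\in\mathcal F$, they described the closed convex hull of the part of the tableau cone that satisfies $\bigvee_{l\in L}(z_l\le 0)$. Its simplest valid inequality is the *c-max cut*, which goes back to Ibaraki [15]. They also showed how to tighten this cut into a facet. Their results say what can be obtained from one tableau. They leave open whether repeated use of these cuts solves (1), as Gomory's cuts solve integer programs [12].

Finite methods for (1) are known, but they use other tools. For bounded $P$, Balas [2] proved that the disjunctions can be convexified one at a time, and Jeroslow [16] derived a finite cutting-plane algorithm; see also [3]. The cuts in these methods come from a cut-generating LP with a separate set of multipliers for each disjunct. Other approaches search over faces [24], use logical Benders decomposition [14], or lift to a larger space [25].

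For 0–1 disjunctions, cuts from the cut-generating LP are tableau cuts of possibly infeasible bases [5]. This correspondence breaks down for other disjunctions [1,4,6,17]. For the closely related concavity cuts of Tuy [26], nonconvergence has been reported [13], and finiteness has been obtained by modifying the cuts [22]. The schemes in [8,21] converge in the limit. We know of no finite algorithm for (1) whose only cuts are c-max cuts or the facets of [18].

We give such an algorithm. It is primal in the sense of Glover [11] and Young [27]: it maintains a feasible vertex and adds cuts that pass through it. Their finiteness proofs rely on integral tableaux, which are not available here. We rely instead on a rule that selects a tableau whose cut has a guaranteed depth. The random step in this rule is in the spirit of the isolation lemma [19].

Section 2 summarizes the results. Section 3 defines the cuts. Section 4 shows how to make them pass through a feasible vertex, and Sect. 5 shows how to select the tableau. Section 6 gives the algorithm. Section 7 shows why the hypotheses are needed, and Sect. 8 concludes.

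## 2 Overview of results

Let $\bar z$ be a vertex of $P$ that belongs to $S$. A simplex pivot along an edge leads from $\bar z$ to a point $v$. If $v$ violates a disjunction, the c-max cut at $v$ passes exactly through $\bar z$ (Proposition 3). It therefore acts on the polytope of directions at $\bar z$. We wish to remove all improving directions from this polytope.

A cut can be shallow for two reasons. First, $v$ may be almost feasible. In that case one LP finds another feasible vertex or direction that is at least as good (Proposition 5). Second, the tableau cone may be almost flat. To avoid this, we set aside all but $2n^2$ of the cuts and perturb the objective by an amount of order $\theta$. Because few rows remain, the reduced costs are usually of order $\theta$, and so is the depth of the cut. The loss from setting cuts aside is a second difference of a convex function, which is usually much smaller (Proposition 6).

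These facts give a finite procedure that either proves $\bar z$ optimal or finds a replacement for it (Theorem 1). We deduce that a unique optimal solution is certified by finitely many cuts under a condition on recession directions (Theorem 2). For rational data we obtain a complete algorithm (Theorem 3), which uses only c-max cuts when the LP relaxation is not unbounded. Repeating its first phase with an objective constraint handles all remaining instances (Corollary 2). Throughout, c-max cuts may be replaced by the stronger facets of [18].

The algorithm cannot be obtained by reproducing Jeroslow's cuts with tableau cuts. Proposition 7 exhibits a CCLP that one disjunctive cut convexifies, but that no finite number of tableau cuts does.

## 3 Tableau cuts in homogeneous form

Assume that $P\neq\emptyset$ and let $k=n-\operatorname{rank}A$. As in [18], we homogenize. Define

$$W=\{(z_0,z)\in\mathbb R^{n+1}\mid Az=bz_0\},\qquad P^0=W\cap\mathbb R^{n+1}_+ .$$

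The space $W$ has dimension $k+1$. We identify a point $z\in P$ with $(1,z)$ and a direction $d$ with $(0,d)$. Objective vectors act on coordinates $1,\dots,n$.

Let $S^0$ be the set of vectors of $P^0$ that have a zero entry in every $L\in\mathcal F$. A nonzero $r\in S^0$ with $r_0=0$ is an *admissible direction*. For a CCLP, this is a recession direction of $P$ that satisfies the cardinality constraint.

For a finite set $\mathcal B$ of linear forms on $W$, let $P(\mathcal B)=\{z\in P\mid \pi(z)\ge0,\ \forall\pi\in\mathcal B\}$. Its *rows* are $z_1,\dots,z_n$ and the members of $\mathcal B$. A *tableau* is a choice of rows $t_1,\dots,t_k$ that, together with $t_0=z_0$, form a basis of the linear forms on $W$. These rows are the nonbasic variables. The *columns* $r^0,\dots,r^k\in W$ are the dual basis, so that $z=\sum_i t_i(z)r^i$. The column $r^0$ is the basic solution, and the tableau is *feasible* if $r^0\in P(\mathcal B)$.

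Suppose that $L\in\mathcal F$ and that a column $r^j$ satisfies $r^j_l>0$ for all $l\in L$. Consider the inequality

$$\pi:=\sum_{i=0}^k\beta_it_i\ge0,\qquad \beta_i=\max_{l\in L}\frac{-r^i_l}{r^j_l}.\tag{2}$$

Note that $\beta_j=-1$. For $j=0$, (2) is the *c-max cut*. We use $j\ge1$ only when $r^j$ is a recession direction of $P(\mathcal B)$, and then call (2) a *ray cut*. It is the equate-and-relax formula [18,20] applied to column $j$, although here the basic solution need not violate the disjunction.

We refer to both kinds as *tableau cuts*. A *derivation* is a finite sequence of tableau cuts, each obtained from a feasible tableau of $P(\mathcal B)$ for some set $\mathcal B$ of its predecessors.

**Proposition 1**

1. *Every cut in a derivation is valid for $S^0$, and hence for $S$.*
2. *Replace $t_j$ by any linear form $\tau$ with $\tau(r^j)>0$, and apply formula (2) to the new basis. The result is $\tau(r^j)\pi$.*

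*Proof* For each $l\in L$,

$$\pi+\frac{z_l}{r^j_l}=\sum_{i\ne j}\Big(\beta_i+\frac{r^i_l}{r^j_l}\Big)t_i,$$

and the coefficients on the right are nonnegative. Thus $\pi\ge0$ wherever all $t_i\ge0$ and $z_l\le0$ for some $l\in L$. Part 1 follows by induction.

For Part 2, write $\tau=\sum_i\alpha_it_i$, so that $\alpha_j=\tau(r^j)$. The new dual basis consists of $r^j/\alpha_j$ and the vectors $r^i-(\alpha_i/\alpha_j)r^j$ for $i\neq j$. The new coefficient of $t_i$ is therefore $\alpha_j\beta_i+\alpha_i$. The new cut is $\sum_{i\ne j}(\alpha_j\beta_i+\alpha_i)t_i-\tau=\alpha_j\pi$. □

## 4 Cuts that pass through a feasible vertex

We make the following assumption up to and including Theorem 1.

**Assumption 1** The point $\bar z\in S$ is a vertex of $P$, and $P\ne\{\bar z\}$.

Let $\mathcal N=\{j\mid \bar z_j=0\}$. Since $\bar z_0=1$, we have $0\notin\mathcal N$. Define the linear forms

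$$\nu(z)=\sum_{j\in\mathcal N}z_j,\qquad \bar c(z)=c^\top z-(c^\top\bar z)z_0 .$$

A *pool* is a finite set $\mathcal C$ of linear forms that are nonnegative on $S$ and vanish at $\bar z$. Its set of normalized directions, and the support function of this set, are

$$\Phi(\mathcal C)=\{d\in W\mid d_0=0,\ \nu(d)=1,\ d_j\ge0\ \forall j\in\mathcal N,\ \pi(d)\ge0\ \forall\pi\in\mathcal C\},$$

$$h_{\mathcal C}(u)=\max\{u^\top d\mid d\in\Phi(\mathcal C)\},$$

with $\max\emptyset=-\infty$. Because $\bar z$ is a vertex, a direction is determined by its entries in $\mathcal N$. Hence $\Phi(\mathcal C)$ is a polytope. Fix a number $\Gamma$ such that

$$\|d\|_1\le\Gamma\quad\forall d\in\Phi(\emptyset),\qquad 1+\bar z_l/\bar z_\rho\le\Gamma\quad\forall l,\ \forall\rho\notin\mathcal N.\tag{3}$$

**Proposition 2** *If $h_{\mathcal C}(c)\le0$, then $\bar z$ maximizes $c^\top z$ over $P(\mathcal C)$, and hence over $S$.*

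*Proof* If $z\in P(\mathcal C)$ and $z\neq\bar z$, then $\nu(z)>0$ and $(z-\bar z)/\nu(z)\in\Phi(\mathcal C)$. □

Let $\mathcal B$ be a pool. The polytope $\Phi(\mathcal B)$ lies in an affine space of dimension $k-1$. A feasible basis of $\Phi(\mathcal B)$ thus consists of rows $t_1,\dots,t_{k-1}$ from $\{z_j\mid j\in\mathcal N\}\cup\mathcal B$. It determines a vertex $d$ and edge vectors $q^1,\dots,q^{k-1}\in W$ with

$$q^i_0=0,\qquad\nu(q^i)=0,\qquad t_i(q^i)=1,\qquad t_{i'}(q^i)=0\quad\forall i'\ne i.$$

We move from $\bar z$ in direction $d$ and perform the ratio test:

$$g=\max_{j\notin\mathcal N}\frac{-d_j}{\bar z_j},\qquad v=d+g\bar z.\tag{4}$$

The index $j=0$ shows that $g\ge0$. Let $\rho$ attain the maximum, choosing $\rho=0$ if $g=0$. Then

$$v\in P^0,\qquad v_0=g,\qquad v_\rho=0,\qquad \nu(v)=1,\qquad \bar c(v)=c^\top d.$$

**Proposition 3** *Suppose that $v_l>0$ for all $l$ in some $L\in\mathcal F$. Then*

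$$\pi=\sum_{i=1}^{k-1}\beta_it_i-\nu\ge0,\qquad\beta_i=\max_{l\in L}\frac{q^i_\rho\bar z_l/\bar z_\rho-q^i_l}{v_l},\tag{5}$$

*is, up to a positive factor, a cut from a feasible tableau of $P(\mathcal B)$. It is a c-max cut if $g>0$ and a ray cut if $g=0$. Moreover, $\pi(\bar z)=0$.*

*Proof* The forms $t_1,\dots,t_{k-1},z_\rho,\nu$ are a basis of the linear forms on $W$. Their dual basis is

$$q^i-\frac{q^i_\rho}{\bar z_\rho}\bar z\quad(i=1,\dots,k-1),\qquad \frac{\bar z}{\bar z_\rho},\qquad v .$$

Apply formula (2) to this basis with $v$ as the distinguished column. The coefficient of $z_\rho$ is $\max_{l\in L}\{-\bar z_l/(\bar z_\rho v_l)\}$. It equals zero, because $\bar z\ge0$ and $\bar z_l=0$ for some $l\in L$. We obtain (5), all of whose terms vanish at $\bar z$.

If $g>0$, the rows $t_1,\dots,t_{k-1},z_\rho$ form a tableau with basic solution $v/g$. This point belongs to $P(\mathcal B)$, since each member of $\mathcal B$ takes the same value at $v$ as at $d$.

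If $g=0$, then $v=d$ is a recession direction of $P(\mathcal B)$. Choose $j\in\mathcal N$ with $d_j>0$. The rows $t_1,\dots,t_{k-1},z_j$ form a tableau with basic solution $\bar z$, and the column of $z_j$ is $v/d_j$.

In both cases, the basis of the tableau differs from the one above only in the form dual to the distinguished column. Part 2 of Proposition 1 completes the proof. □

*Example 1* Maximize $3x_1+2x_2+2x_3$ over $x\in[0,1]^3$ with $K=1$, starting at $\bar x=(1,0,0)$. Two improving edges end at $(1,1,0)$ and $(1,0,1)$. The c-max cuts there are $\pi_1=1-x_1-x_2\ge0$ and $\pi_2=1-x_1-x_3\ge0$. They create the improving edge $(-1,1,1)$, which ends at $(0,1,1)$. The tableau there contains $x_2=1-\pi_1-x_1$ and $x_3=1-\pi_2-x_1$. Its c-max cut is $\pi_1+\pi_2+x_1\ge1$, that is, $x_1+x_2+x_3\le1$. All three cuts pass through $\bar x$, which is now optimal for the LP. □

We next estimate the depth of (5).

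**Proposition 4** *Let $\delta,\sigma>0$ and $u\in\mathbb R^n$. Suppose that $v_l\ge\delta$ for all $l\in L$, and that $u^\top q^i\le-\sigma\|q^i\|_\infty$ for all $i$. Then, for every pool $\mathcal C\supseteq\mathcal B$,*

$$h_{\mathcal C\cup\{\pi\}}(u)\le u^\top d-\sigma\delta/\Gamma .$$

*Proof* By (3), $\beta_i\le\Gamma\|q^i\|_\infty/\delta$. Let $d'\in\Phi(\mathcal C\cup\{\pi\})$. Then $d'=d+\sum_it_i(d')q^i$, where $t_i(d')\ge0$ and $\sum_i\beta_it_i(d')\ge1$. Therefore

$$u^\top d-u^\top d'\ge\sigma\sum_i\|q^i\|_\infty t_i(d')\ge\frac{\sigma\delta}{\Gamma}\sum_i\beta_it_i(d')\ge\frac{\sigma\delta}{\Gamma}.\qquad\square$$

We now choose a value of $\delta$ that does not depend on the pool. For nonempty $Z\subseteq\{0,\dots,n\}$, let

$$\lambda_Z=\min\{\lambda\mid z\in P^0,\ \nu(z)=1,\ \bar c(z)\ge-\lambda,\ z_j\le\lambda\ \forall j\in Z\}.\tag{6}$$

This LP is feasible by Assumption 1, and its value is nonnegative. Fix $\delta\in(0,1]$ no larger than any positive $\lambda_Z$.

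Given $v$ from (4), choose $L\in\mathcal F$ that maximizes $\min_{l\in L}v_l$, and call the maximum $\mu$. For a cardinality constraint, $L$ indexes the $K+1$ largest entries in its group. Set $Z=\{j\in\{0,\dots,n\}\mid v_j\le\mu\}$, and consider the LP

$$\max\Big\{\bar c(w)\;\Big|\; w\in P^0,\ \sum_{j=0}^nw_j=1,\ w_j=0\ \forall j\in Z\Big\}.\tag{7}$$

A *rival* of $\bar z$ is a vector $w\in S^0$ that spans an extreme ray of $P^0$, is not a multiple of $\bar z$, and satisfies $\bar c(w)\ge0$. If $w_0>0$, it gives another feasible vertex that is at least as good as $\bar z$. If $w_0=0$, it is an admissible direction with $c^\top w\ge0$.

**Proposition 5** *Suppose that $c^\top d>-\delta$.*

1. *If (7) has a nonnegative optimal value, then each of its optimal vertices is a rival of $\bar z$. Otherwise, $v_l\ge\delta$ for all $l\in L$.*
2. *If $c^\top r<0$ for every nonzero recession direction $r$ of $P$, then $g>0$.*

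*Proof* Every member of $\mathcal F$ meets $Z$, so the feasible solutions of (7) belong to $S^0$. None is a multiple of $\bar z$, because $\rho\in Z$. The vertices of (7) span extreme rays of $P^0$. This proves the first claim.

If (7) is infeasible or has a negative value, then $\lambda_Z>0$, and so $\lambda_Z\ge\delta$. Substituting $v$ in (6) gives $\max\{\mu,-c^\top d\}\ge\delta$. Hence $\mu\ge\delta$.

Under the hypothesis of Part 2, $\lambda_{\{0\}}>0$. The same substitution gives $g=v_0\ge\delta$. □

## 5 Selection of a basis with large reduced costs

Proposition 4 requires reduced costs that stay away from zero however large the pool becomes. To obtain them, define

$$M'=2^{2n^2+n+2},\qquad M=\Big\lceil\frac{32n^2M'\Gamma^2}{\delta}\Big\rceil,$$

$$\theta=\frac{\delta}{2(M+1)\Gamma},\qquad\sigma=\frac{\theta}{2nM'},\qquad\gamma=\frac{\sigma\delta}{\Gamma}.$$

For $a\in\{1,\dots,M\}^n$ and $a'\in\{1,\dots,M'\}^n$, let

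$$u=c+\theta a,\qquad u'=u+2\sigma a'.\tag{8}$$

Then $\|u'-u\|_1\le\theta$ and $\|u'-c\|_\infty\le\delta/(2\Gamma)$.

Let $\mathcal C$ be a pool with $h_{\mathcal C}(c)>0$. We select a basis in two steps, where $e_j$ denotes the $j$th unit vector.

(S1) Maximize each of the $2n$ objectives $u\pm\theta e_j$ over $\Phi(\mathcal C)$. Let $\mathcal B$ consist of the cuts that appear in the $2n$ optimal bases found. This step does not use $a'$.

(S2) Maximize $u'$ over $\Phi(\mathcal B)$. Take an optimal basis, with vertex $d$ and edge vectors $q^i$.

Here an optimal basis is one that is both primal and dual feasible. In particular, $|\mathcal B|\le2n^2$, and $h_{\mathcal B}$ agrees with $h_{\mathcal C}$ at the points $u\pm\theta e_j$.

**Proposition 6** *Every pair $(a,a')$ gives $c^\top d>-\delta$. For at least half of the pairs,*

$$u'^\top d\le h_{\mathcal C}(u')+\gamma/2\qquad\text{and}\qquad u'^\top q^i\le-\sigma\|q^i\|_\infty\quad\forall i.\tag{9}$$

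*Proof* Write $h=h_{\mathcal C}$. This function is convex and, by (3), $\Gamma$-Lipschitz for the $\ell_\infty$ norm. Since $u'^\top d=h_{\mathcal B}(u')\ge h(u')$,

$$c^\top d\ge u'^\top d-\delta/2\ge h(u')-\delta/2\ge h(c)-\delta>-\delta .$$

Now draw $a$ and $a'$ independently and uniformly. We show that each condition in (9) fails with probability at most $1/4$.

For the first condition, let

$$\Delta_j=h(u+\theta e_j)+h(u-\theta e_j)-2h(u)\ge0 .$$

Fix all entries of $a$ except $a_j$. The sum of $\Delta_j$ over $a_j=1,\dots,M$ telescopes to a difference of two increments of $h$, each over a step of length $\theta$. It is therefore at most $2\theta\Gamma$. Hence $\sum_j\Delta_j$ has expectation at most $2n\theta\Gamma/M$. By Markov's inequality, with probability at least $3/4$,

$$\sum_j\Delta_j\le\frac{8n\theta\Gamma}{M}=\frac{16n^2M'\sigma\Gamma}{M}\le\frac\gamma2 .$$

Suppose that this holds. Let $d^\circ$ maximize $u$ over $\Phi(\mathcal C)$, and define $\psi(y)=h_{\mathcal B}(y)-y^\top d^\circ$. The function $\psi$ is convex and nonnegative. Its values at $u+\theta e_j$ and $u-\theta e_j$ add up to $\Delta_j$, so each is at most $\gamma/2$. The point $u'$ lies in the convex hull of these $2n$ points. Consequently,

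$$u'^\top d=h_{\mathcal B}(u')\le u'^\top d^\circ+\gamma/2\le h(u')+\gamma/2 .$$

For the second condition, fix $a$, and with it $\mathcal B$. The polytope $\Phi(\mathcal B)$ is described by at most $2n^2+n$ rows. Every edge vector of every basis spans a line that is determined by a subset of these rows. There are thus at most $2^{2n^2+n}=M'/4$ such lines.

Let $q$ span one of them, with $\|q\|_\infty=1$, and choose $j$ with $|q_j|=1$. As $a'_j$ varies and the other entries of $a'$ stay fixed, the values of $u'^\top q$ are spaced $2\sigma$ apart. At most one of them lies in $(-\sigma,\sigma)$. By the union bound, with probability at least $3/4$, we have $|u'^\top q|\ge\sigma\|q\|_\infty$ on all these lines. Dual feasibility of the basis gives $u'^\top q^i\le0$, and the second condition follows. □

## 6 A finite algorithm

Algorithm 1 combines the above steps. Each iteration solves at most $2n+3$ linear programs.

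---

**Algorithm 1** Certify-or-Replace $(\bar z,c)$

1. Set $\mathcal C\leftarrow\emptyset$.
2. If $h_{\mathcal C}(c)\le0$, return $\mathcal C$.
3. Draw $(a,a')$ uniformly at random. Select $\mathcal B$ and a basis by (S1) and (S2).
4. Compute $v$ by (4), and then $L$ and $Z$.
5. If (7) has a nonnegative optimal value, return an optimal vertex $w$ of (7).
6. Add the cut (5) to $\mathcal C$ and go to Step 2.

---

The *deterministic version* carries out Steps 3–5 for all pairs $(a,a')$ with the same pool, and then adds all the resulting cuts. Let

$$T=(MM')^n\Big(1+\frac{4\Gamma(\|c\|_\infty+1)}{\gamma}\Big).$$

**Theorem 1** *Under Assumption 1, Algorithm 1 returns either a rival of $\bar z$, or a derivation $\mathcal C$ such that $\bar z$ maximizes $c^\top z$ over $P(\mathcal C)$. It generates at most $2(T+1)$ cuts in expectation, and its deterministic version generates at most $T(T+1)$. If $c^\top r<0$ for every nonzero recession direction $r$ of $P$, all the cuts are c-max cuts.*

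*Proof* By Propositions 5 and 6, whenever Step 6 is reached, $v_l\ge\delta$ for all $l\in L$. By Propositions 1 and 3, $\mathcal C$ then remains both a pool and a derivation. Propositions 2 and 5 show that the output is correct. The last claim follows from Part 2 of Proposition 5 and Proposition 3.

Call a draw *good* if it satisfies (9). A good draw either stops the algorithm in Step 5 or produces a cut $\pi$. In the second case, Proposition 4 gives

$$h_{\mathcal C\cup\{\pi\}}(u')\le u'^\top d-\gamma\le h_{\mathcal C}(u')-\gamma/2 .$$

The value $h_{\mathcal C}(u')$ never increases. As long as $\Phi(\mathcal C)\ne\emptyset$, its absolute value is at most $\Gamma(\|c\|_\infty+1)$. There are $(MM')^n$ pairs $(a,a')$, so at most $T$ good draws produce a cut. Hence at most $T+1$ good draws occur.

Conditionally on the past, each draw is good with probability at least $1/2$. The expected number of draws is therefore at most $2(T+1)$.

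In the deterministic version, every completed iteration contains a good pair. There are thus at most $T+1$ iterations that generate cuts, each with at most $(MM')^n\le T$ of them. □

*Remark 1* Each c-max cut $\pi$ may be replaced by any inequality valid for $S$ of the form $\pi'=\pi-\sum_i\alpha_it_i\ge0$, where $\alpha\ge0$ and the $t_i$ are the basis forms of its tableau. The facet constructed in [18, Proposition 17] has this form. Indeed, $0\le\pi'(\bar z)\le\pi(\bar z)=0$. Hence $\pi'$ vanishes at $\bar z$, and $\alpha_i=0$ whenever $t_i(\bar z)>0$. It follows that $\pi'\le\pi$ on $\Phi(\mathcal C)$, so Proposition 4 still applies.

The first consequence holds for real data and leaves the objective unchanged.

**Theorem 2** *Suppose that (1) has a unique optimal solution $z^*$, and that $c^\top r<0$ for every admissible direction $r$. Then there is a derivation $\mathcal C$ such that $z^*$ is optimal for the linear program $\max\{c^\top z\mid z\in P(\mathcal C)\}$. If $P$ is bounded, c-max cuts suffice.*

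*Proof* The set $S$ is a union of faces of the pointed polyhedron $P$, so $z^*$ is a vertex of $P$. There is nothing to prove if $P=\{z^*\}$. Otherwise, the hypotheses imply that $z^*$ has no rival, and Theorem 1 applies. □

Let $V$ be the set of vertices of $P$ that belong to $S$. Let $R$ contain one generator of each extreme ray of $P$ that is admissible.

**Corollary 1** *If $S\neq\emptyset$, the points of $P$ that satisfy the cuts of all derivations form the set $H=\operatorname{conv}(V)+\operatorname{cone}(R)$. For bounded $P$, this set is $\operatorname{conv}(S)$.*

*Proof* By Proposition 1, all these cuts are valid for $H$. Each point of $S$ lies in a face of $P$ contained in $S$, so $S\subseteq H$. Likewise, each admissible direction lies in $\operatorname{cone}(R)$.

Let $\hat z\in P\setminus H$, and choose $c$ with $c^\top\hat z>\max_{z\in H}c^\top z$. Subtract $(\epsilon,\epsilon^2,\dots,\epsilon^n)$ from $c$. For small $\epsilon>0$, the strict separation persists, the objective is negative on $R$, and it takes distinct values on $V$. Theorem 2 then gives a derivation that excludes $\hat z$. □

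We now state the main result, whose proof is in the Appendix.

**Theorem 3** *Let $A,b,c$ be rational, with encoding length $\varphi$. There is a deterministic two-phase algorithm that generates at most $2^{\operatorname{poly}(\varphi)}$ tableau cuts and ends with one of the following:*

1. *the correct conclusion that $S=\emptyset$;*
2. *an optimal solution $z^*$ of (1), together with a derivation $\mathcal C$ such that $z^*$ maximizes a lexicographic perturbation of $c^\top z$ over $P(\mathcal C)$;*
3. *an admissible direction $r$ with $c^\top r>0$.*

*The first phase adds one continuous artificial variable and uses only c-max cuts. If the LP relaxation of (1) is not unbounded, the third outcome does not occur and the second phase also uses only c-max cuts.*

The third outcome does not imply that (1) is unbounded; see Proposition 8. It can be resolved by repeating the first phase.

**Corollary 2** *For every rational instance of (1), finitely many runs of the first phase, each with at most one additional objective constraint and followed by at most one LP, either find an optimal solution or establish that (1) is infeasible or unbounded.*

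*Proof* The first run decides whether $S=\emptyset$ and, if not, finds a vertex $\bar z\in V$. Let $\eta>0$ be a rational lower bound on the positive differences between objective values of vertices of $P$; see [23, Chapter 10]. Run the first phase with the additional constraint $c^\top z\ge c^\top\bar z+\eta$.

If this problem is infeasible, the objective is bounded on $S$ and attains its maximum in $V$. Hence $\bar z$ is optimal. Otherwise, the run returns a point $z'\in S$. Maximize $c^\top z$ over the smallest face of $P$ containing $z'$, which lies in $S$. This proves unboundedness or gives a better member of $V$, and we repeat. □

## 7 Limits of tableau cuts

We show that neither hypothesis of Theorem 2 can be removed. Consider first the CCLP with constraints

$$x_1+x_2=2,\qquad x_3+x_4=2,\qquad0\le y\le x_l\quad(l=1,\dots,4),\qquad \operatorname{card}(x)\le3.\tag{10}$$

Its tableaux have three nonbasic variables. We use coordinates $(\xi_1,\xi_2,y)=(x_1-1,x_3-1,y)$ on the affine space defined by the equations. Let $\Pi_\eta$ be the pyramid with base $[-1,1]^2\times\{0\}$ and apex $(0,0,\eta)$. Then $P=\Pi_1$, and $S$ is the boundary of the base. The single disjunctive cut $y\le0$ gives $\operatorname{conv}(S)$.

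In a *round*, we may add any number of inequalities, each valid for a set

$$\{(\xi_1,\xi_2,y)\mid t_1,t_2,t_3\ge0,\ \min_l x_l\le0\},\tag{11}$$

where $t_1,t_2,t_3\geq 0$ are valid for the current relaxation. This includes the c-max cuts and the facets of [18] from all tableaux, feasible or not. Jörg [17] used a four-term disjunction to show that one round of intersection cuts can be insufficient. The induction below follows the pattern of [9].

**Proposition 7** *After $m$ rounds, the relaxation of (10) contains $\Pi_{4^{-m}}$. Hence no finite number of rounds proves that the maximum of $y$ is zero. For $\epsilon>0$, the objective $y+\epsilon(\xi_1+\xi_2)$ has a unique maximizer, and certifying it takes at least $\frac12\log_2\frac1{2\epsilon}$ rounds.*

*Proof* Suppose that the relaxation contains $\Pi_\eta$. Each of the four points $(\pm1,0,\eta/2)$ and $(0,\pm1,\eta/2)$ satisfies $\min_lx_l=0$. The midpoint of any two of them lies in $\Pi_\eta$. An inequality valid for $\Pi_\eta$ is therefore violated by at most one of them, so at least one of the four belongs to (11).

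The set (11) also contains the boundary of the base. Averaging the surviving point with the midpoint of the opposite side gives $(0,0,\eta/4)$. Hence the convex hull of (11) contains $\Pi_{\eta/4}$, and the first claim follows by induction.

For $\epsilon\ge0$, the maximum of $y+\epsilon(\xi_1+\xi_2)$ over $S$ is $2\epsilon$. For $\epsilon>0$ it is attained only at $(1,1,0)$. The value of the relaxation after $m$ rounds is at least $4^{-m}$, which gives the remaining claims. □

Thus the perturbation in Theorem 3 is needed, and the number of cuts cannot be bounded in terms of the dimensions alone. The condition on admissible directions is needed even for general disjunctive cuts.

**Proposition 8** *Let $P=\{x\in\mathbb R^3_+\mid x_1+x_2=1\}$ and $K=1$. The objective $x_1+x_3$ has a unique maximizer over $S$ and is unbounded over $P$. For each pair $L$, every linear inequality valid for $\{x\in P\mid\min_{l\in L}x_l=0\}$ is valid for $P$.*

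*Proof* We have $S=\{e_1,e_2\}$, which gives the first claim. Each pair $L$ contains $1$ or $2$. The set in question therefore contains $e_1$, $e_2$, and a half-line in direction $e_3$. Its closed convex hull is $P$. □

## 8 Conclusion

Tableau cuts are enough to solve cardinality- and complementarity-constrained linear programs in finitely many steps, without binary variables, bounds, branching or a cut-generating LP. This holds although they may never produce the convex hull.

The result is theoretical. Our bound exceeds the cost of enumerating vertices, and it counts cuts rather than bit operations. The algorithm also sets some cuts aside when it selects a tableau, and selects it with an auxiliary objective. We make no claim about the rule that keeps every cut and always uses the optimal tableau.

## A Appendix: Proof of Theorem 3

*Proof* We describe the second phase first, assuming that a vertex $\bar z\in V$ is known. If $P=\{\bar z\}$, we return $\bar z$.

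Scale $c$ to be integral. By standard size estimates [23, Chapter 10], we can compute an integer $D\le2^{\operatorname{poly}(\varphi)}$ with the following property. Each difference of two distinct vertices of $P$, and each generator of an extreme ray of $P$, is a positive multiple of an integer vector $y$ with $\|y\|_\infty\le D$. Let

$$\epsilon=\frac1{2D+1},\qquad\tilde c=c-(\epsilon,\epsilon^2,\dots,\epsilon^n).$$

Since $D\epsilon/(1-\epsilon)=1/2$, the sign of $\tilde c^\top y$ is that of the first nonzero entry of $(c^\top y,-y_1,\dots,-y_n)$. This has two consequences.

(i) Distinct vertices have distinct values under $\tilde c$, and strict inequalities between their values under $c$ are preserved.

(ii) For an extreme ray $r$ of $P$, we have $\tilde c^\top r>0$ if $c^\top r>0$, and $\tilde c^\top r<0$ otherwise. Here we use $r\ge0$.

Run the deterministic version of Algorithm 1 on $(\bar z,\tilde c)$. There are three cases.

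- It returns a rival $w$ with $w_0>0$. By (i), $w/w_0$ is a member of $V$ with a strictly larger value under $\tilde c$. We restart from it.
- It returns a rival with $w_0=0$. By (ii), $c^\top w>0$, which is the third outcome.
- It returns a derivation. Then $\bar z$ maximizes $\tilde c^\top z$ over $S$. By (ii), no face of $P$ contained in $S$ has an extreme ray with $c^\top r>0$. Hence $c^\top z$ attains its maximum over $S$ in $V$, and by (i) it does so at $\bar z$. This is the second outcome.

There are at most $2^n$ runs, since no vertex is visited twice. The quantities bounded in (3) are determined by vertices of rational polyhedra of polynomial encoding length. Each $\lambda_Z$ is the value of an LP of polynomial encoding length. The same size estimates therefore provide, without enumerating the sets $Z$, valid choices $\Gamma\le2^{\operatorname{poly}(\varphi)}$ and $\delta\ge2^{-\operatorname{poly}(\varphi)}$. Thus $T\le2^{\operatorname{poly}(\varphi)}$, and Theorem 1 bounds the total number of cuts.

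If the LP relaxation is not unbounded, then (ii) shows that $\tilde c^\top r<0$ for every nonzero recession direction $r$ of $P$. The third outcome is then impossible, and Theorem 1 shows that all cuts are c-max cuts.

It remains to describe the first phase. If $b=0$, then $0\in V$. Otherwise, consider

$$\max\Big\{-s\;\Big|\;Az+bs=b,\ z\ge0,\ s\ge0,\ \min_{l\in L}z_l=0\ \ \forall L\in\mathcal F\Big\}.$$

This problem has the form (1), and $(z,s)=(0,1)$ is a feasible vertex. Its LP relaxation is bounded above by zero. The procedure above therefore finds an optimal vertex $(z',s')$ using at most $2^{\operatorname{poly}(\varphi)}$ c-max cuts. If $s'>0$, then $S=\emptyset$. If $s'=0$, then $z'\in V$, and the second phase starts from $z'$. □

## References

1. Andersen, K., Cornuéjols, G., Li, Y.: Split closure and intersection cuts. Math. Program. **102** (2005)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89** (1998)
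3. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0–1 programs. Math. Program. **58** (1993)
4. Balas, E., Kis, T.: On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts. Math. Program. **160** (2016)
5. Balas, E., Perregaard, M.: A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0–1 programming. Math. Program. **94** (2003)
6. Balas, E., Serra, T.: When lift-and-project cuts are different. arXiv:1809.05794 (2018)
7. Bienstock, D.: Computational study of a family of mixed-integer quadratic programming problems. Math. Program. **74** (1996)
8. Bienstock, D., Chen, C., Muñoz, G.: Outer-product-free sets for polynomial optimization and oracle-based cuts. arXiv:1610.04604 (2016)
9. Cook, W., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. **47** (1990)
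10. de Farias Jr., I.R., Nemhauser, G.L.: A polyhedral study of the cardinality constrained knapsack problem. Math. Program. **96** (2003)
11. Glover, F.: A new foundation for a simplified primal integer programming algorithm. Oper. Res. **16** (1968)
12. Gomory, R.E.: Outline of an algorithm for integer solutions to linear programs. Bull. Am. Math. Soc. **64** (1958)
13. Gurlitz, T.R., Jacobsen, S.E.: On the use of cuts in reverse convex programs. J. Optim. Theory Appl. **68** (1991)
14. Hu, J., Mitchell, J.E., Pang, J.-S., Bennett, K.P., Kunapuli, G.: On the global solution of linear programs with linear complementarity constraints. SIAM J. Optim. **19** (2008)
15. Ibaraki, T.: The use of cuts in complementary programming. Oper. Res. **21** (1973)
16. Jeroslow, R.G.: A cutting-plane game for facial disjunctive programs. SIAM J. Control Optim. **18** (1980)
17. Jörg, M.: k-disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. arXiv:0707.3945 (2007)
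18. Kim, J., Tawarmalani, M., Richard, J.-P.P.: On cutting planes for cardinality-constrained linear programs. Math. Program. **178**, 417–448 (2019)
19. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7** (1987)
20. Nguyen, T.T.: Convexification techniques for complementarity and multilinear constraints. Ph.D. thesis, University of Florida (2013)
21. Owen, J.H., Mehrotra, S.: A disjunctive cutting plane procedure for general mixed-integer linear programs. Math. Program. **89** (2001)
22. Porembski, M.: Finitely convergent cutting planes for concave minimization. J. Global Optim. **20** (2001)
23. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
24. Sherali, H.D., Shetty, C.M.: A finitely convergent procedure for facial disjunctive programs. Discrete Appl. Math. **4** (1982)
25. Tawarmalani, M.: New finite relaxation hierarchies for concavo-convex, disjoint bilinear programs, and facial disjunctions. arXiv:2405.11068 (2024)
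26. Tuy, H.: Concave programming under linear constraints. Sov. Math. **5** (1964)
27. Young, R.D.: A simplified primal (all-integer) integer programming algorithm. Oper. Res. **16** (1968)
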